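# The Price of the Spectral Abscissa: Sharp Generalization Lower Bounds for Selective State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization of selective state-space models (SSMs) has been related to the spectral abscissa $s$ of the state matrix. At marginal stability, Honarpisheh, Bozdag, Camps and Sznaier obtain a lower bound of order $T$ and a capacity term of order $T^2$, where $T$ is the sequence length. We show that, under their norm constraints and with the state dimension left free, no polynomial bound is possible. The worst-case Rademacher complexity on $m$ samples is $\exp(\sqrt{2M\Delta_+T}+O(\ln T))/\sqrt m$, where $M$ bounds the $(2,1)$-norm of the state matrix and $\Delta_+$ is the largest step size. For stable models on long sequences, the exponent saturates at $M/(e|s|)$. We determine the exponent for every $s$ and $T$, up to an additive logarithmic term. The same exponent governs the dimension-free sample complexity of learning with a bounded loss. The proofs rest on a sharp dimension-free estimate for the matrix exponential.

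## 1 Introduction

Selective SSMs are the core of the Mamba architecture [1]. Their generalization theory draws on norm-based bounds for deep networks and attention [2, 3, 4] and on stability-based bounds for linear time-invariant SSMs [5, 6]. Honarpisheh et al. [7] combine the two approaches. They allow arbitrary state matrices of bounded $(2,1)$-norm and control their exponentials through the spectral abscissa, using Gelfand's formula. They also prove lower bounds, observe that these are a factor $T$ below their upper bounds, and leave open which side can be improved.

Gelfand's formula describes the eventual growth of one matrix. A generalization bound needs an estimate at all times for a whole class of matrices. In [7], the initial transient is absorbed into a constant. For non-normal matrices this transient can be large [8], and the only restriction on it is the $(2,1)$-norm bound, which was introduced for a covering argument.

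In this work, we compute the largest transient that these assumptions permit and show that it determines the statistical complexity of the class. Our contributions are as follows.

- **Lower bounds.** At $s=0$, we raise the lower bound on the Rademacher complexity from order $T$ to $\exp(\sqrt{2M\Delta_+T}-O(\ln T))$, using one channel and $O(T^{3/2})$ states. With enough channels, every learner needs that many samples, even for a bounded loss.
- **Matching upper bounds.** For stable, marginal and unstable models, we prove dimension-free upper bounds with the same exponent as the lower bounds, including its leading constant.
- **A matrix inequality.** Up to a polynomial factor, we find the largest possible norm of a matrix exponential under constraints on the spectral abscissa and the nuclear norm.

## 2 Preliminaries

### 2.1 Notation

The spectral abscissa $s_{\mathbf A}$ is the largest real part of an eigenvalue of $\mathbf A$. We write $\|\mathbf A\|_2$ for the operator norm, $\|\mathbf A\|_*$ for the sum of the singular values, $\|\mathbf A\|_{2,1}$ for the sum of the Euclidean column norms, and $\|\mathbf A\|_{1,1}$ for the sum of the absolute entries. Then
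$$\|\mathbf A\|_2\le\|\mathbf A\|_*\le\|\mathbf A\|_{2,1}.$$
The entrywise product is $\circ$, and $e_a$ is a standard basis vector.

### 2.2 State-Space Models

We use the model of [7], with $d$ channels and $N$ states per channel. Its parameters are $\mathbf A_c=\operatorname{diag}(\mathbf A^{(1)},\dots,\mathbf A^{(d)})$ with $\mathbf A^{(j)}\in\mathbb R^{N\times N}$, together with $\mathbf W_B,\mathbf W_C\in\mathbb R^{N\times d}$, $q,w\in\mathbb R^d$ and $p\in\mathbb R$. Starting from $x[0]=0$,
$$
\begin{aligned}
\Delta[k]&=\ln\big(1+e^{p+q^\top u[k]}\big),\\
x[k+1]&=e^{\Delta[k]\mathbf A_c}x[k]+\Delta[k]\,(\mathbf I_d\otimes\mathbf W_Bu[k])\,u[k],\\
h(u)&=w^\top(\mathbf I_d\otimes u[T]^\top\mathbf W_C^\top)\,x[T].
\end{aligned}
$$
We index the past by lag. Put $u_k=u[T-1-k]$, $\Delta_k=\Delta[T-1-k]$ and $\tau_k=\Delta_0+\dots+\Delta_{k-1}$. Unrolling gives
$$
h(u)=\sum_{k=0}^{T-1}\sum_{j=1}^d\Delta_k\,w_j\,u_{k,j}\;u[T]^\top\mathbf W_C^\top e^{\tau_k\mathbf A^{(j)}}\mathbf W_Bu_k. \tag{1}
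$$

## 3 Sharp Generalization Bounds for Selective SSMs

For a sample $S$ of $m$ input sequences and independent uniform signs $\sigma_i$, let
$$\operatorname{Rad}(\mathcal F,S)=\frac1m\,\mathbb E_\sigma\sup_{h\in\mathcal F}\sum_{i=1}^m\sigma_ih(u_{(i)}).$$
The *excess risk* of a predictor is its expected loss minus the infimum of the expected loss over $\mathcal F$. Our bounds on both quantities involve the following function.

**Definition 3.1 (Growth exponent).** Fix $M>0$. For $\mu>s$ and $\ell>0$, let
$$
\Gamma_s(\mu,\ell)=\begin{cases}2\mu\sinh\ell-se^{\ell},&s\le0,\\ s+(\sqrt\mu-\sqrt s)^2(e^{2\ell}-1),&s>0.\end{cases}
$$
Define
$$
\psi_s(\mu)=\sup_{\ell>0}\frac{\ell}{\Gamma_s(\mu,\ell)},\qquad
\Lambda_s(t)=\inf_{\mu>\max\{s,0\}}\big\{\mu t+M\psi_s(\mu)\big\}.
$$

For example, $\psi_0(\mu)=1/(2\mu)$ and $\Lambda_0(t)=\sqrt{2Mt}$. Section 4 evaluates the other regimes.

### 3.1 Main Result

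**Assumption 3.1 (Input).** Every token satisfies $\|u[k]\|_2\le\mathfrak B_u$.

**Assumption 3.2 (Parameters).** We have $\|\mathbf W_B\|_{1,1}\le\mathfrak B_B$, $\|\mathbf W_C\|_{1,1}\le\mathfrak B_C$, $\|w\|_1\le\mathfrak B_w$, $\|q\|_1\le\mathfrak B_q$ and $p\in[p_-,p_+]$.

**Assumption 3.3 (Loss).** The loss $l$ takes values in $[0,1]$ and is $1$-Lipschitz in the prediction.

**Assumption 3.4 (State matrix).** Every block satisfies $s_{\mathbf A^{(j)}}\le s$ and $\|\mathbf A^{(j)}\|_{2,1}\le M$, where $|s|\le M$.

All norm budgets are positive. As in the statement of [7, Theorem 3.3], each parameter has a single budget, so the Euclidean and operator norm constraints of that paper are implied.

Assumption 3.4 is weaker than the constraint $\|\mathbf A_c\|_{2,1}\le M$ in [7], so our upper bounds apply to that class. Our lower-bound examples satisfy the stronger constraint whenever $s\ge0$ or $d=1$.

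Let $\mathcal F_{\rm SSM}$ be the resulting class. Its step sizes lie between
$$\Delta_\pm=\ln\big(1+e^{p_\pm\pm\mathfrak B_q\mathfrak B_u}\big).$$
For $T\ge2$, define the exponent and the effective horizon by
$$
\Lambda=\Lambda_s\big(\Delta_+(T-1)\big),\qquad
H=\begin{cases}T,&s\ge0,\\ \min\{T,\,2+s^{-2}\},&s<0.\end{cases}
$$
The positive constants $c,C$ may depend on $M$, $p_\pm$ and the budgets $\mathfrak B$. They never depend on $s,T,N,d$ or $m$.

**Theorem 3.2 (Lower bounds).** *There is a state dimension $N\le CH^{3/2}$ such that the following hold for all $d,m\ge1$.*

*(a) Some sample $S$ of size $m$ satisfies*
$$\operatorname{Rad}(\mathcal F_{\rm SSM},S)\ge \frac{c\,H^{-14}e^{\Lambda}}{\sqrt m}.$$

*(b) Let $l(y,z)=\min\{1,|y-z|\}$. For every learner using $m$ independent examples, possibly randomized or improper, there is a distribution on which its expected excess risk is at least*
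$$c\min\left\{1,\sqrt{\frac{\min\{d,\;H^{-14}e^\Lambda\}}{m}}\right\}.$$

**Theorem 3.3 (Upper bounds).** *For all $N,d,m$ and every sample $S$ of size $m$,*
$$\operatorname{Rad}(\mathcal F_{\rm SSM},S)\le \frac{C\,H^4e^\Lambda}{\sqrt m}.$$
*For every distribution, with probability at least $1-\delta$,*
$$
\sup_{h\in\mathcal F_{\rm SSM}}\Big|\mathbb E\,l(h(u),z)-\frac1m\sum_{i=1}^ml(h(u_{(i)}),z_{(i)})\Big|\le C\sqrt{\frac{H^5e^\Lambda+\ln(2/\delta)}{m}}.
$$

Let $m(\varepsilon)$ be the least sample size that permits expected excess risk $\varepsilon$ for all dimensions, distributions and admissible losses. Applying Theorem 3.3 to empirical risk minimization and comparing with Theorem 3.2(b) gives, for $\varepsilon\le c$,
$$
c\,H^{-14}\,\frac{e^\Lambda}{\varepsilon^2}\le m(\varepsilon)\le C\,H^5\,\frac{e^\Lambda}{\varepsilon^2}. \tag{2}
$$

Both theorems come from the following uniform replacement for Gelfand's formula.

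**Proposition 3.4.** *Let $|s|\le M$ and $t>0$.*

*(a) Every square matrix with $s_{\mathbf A}\le s$ and $\|\mathbf A\|_*\le M$ satisfies*
$$\|e^{\tau\mathbf A}\|_2\le \exp\big(\mu\tau+M\psi_s(\mu)\big)\qquad(\mu>s,\ \tau\ge0).$$
*In particular, $\|e^{\tau\mathbf A}\|_2\le e^{\Lambda_s(t)}$ for $0\le\tau\le t$.*

*(b) Put $L=2+Mt$. There are $n\le L^{3/2}$, $\tau\in(0,t]$ and a real lower triangular Toeplitz matrix $\mathbf A\in\mathbb R^{n\times n}$, with nonnegative off-diagonal entries, such that*
$$s_{\mathbf A}\le s,\qquad\|\mathbf A\|_*\le M,\qquad(e^{\tau\mathbf A})_{n1}\ge c_0L^{-12}e^{\Lambda_s(t)}.$$
*Here $c_0>0$ is an absolute constant.*

*Proof sketch.* For Proposition 3.4(a), we triangularize $\mathbf A$ and distribute its nuclear norm among the coordinates. We then rescale the coordinates, changing the logarithm of the scale in proportion to each share. A matrix completion argument shows that the rescaled matrix has numerical abscissa at most $\mu$.

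For part (b), we apply a rational function to the shift matrix. The nuclear norm is controlled by the mean modulus of this function on the unit circle. The entries of the exponential are rescaled probabilities of a compound Poisson variable, which we estimate near its mean.

An orthogonal change of basis turns the nuclear norm into the $(2,1)$-norm. The resulting channel amplifies very small entries of $\mathbf W_C$ to constant size. Its $\ell_1$ budget can therefore store about $e^\Lambda$ independent labels, which gives Theorem 3.2. Theorem 3.3 uses a cover whose logarithmic size is nearly linear in the inverse radius. Complete proofs are in Appendices B–F.

## 4 Analysis

We first evaluate the exponent. The proof is in Appendix G.

**Proposition 4.1.** *The following hold.*

1. *$\Lambda_0(t)=\sqrt{2Mt}$.*
2. *If $s<0$ and $t\ge M/s^2$, then $\Lambda_s(t)=M/(e|s|)$.*
3. *If $s<0$, then $\Lambda_s(t)$ lies between $1/e$ and $\sqrt2$ times $\min\{\sqrt{Mt},M/|s|\}$.*
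4. *If $s>0$ is fixed, then $\Lambda_s(t)=st+(M/s+o(1))\ln t$ as $t\to\infty$.*

**Table 1.** Dependence on stability and length. The last column is the order of both $\sqrt m\,\sup_{N,d,S}\operatorname{Rad}(\mathcal F_{\rm SSM},S)$ and $\varepsilon^2m(\varepsilon)$. The capacity term of [7] also contains $\sqrt{Nd}$ and an unspecified transient constant. It uses $\rho_{\mathbf A}=e^{(s+\eta)\Delta_-}$ for a small $\eta>0$.

| Regime | Lower bound in [7] | Capacity term in [7] | This paper |
|---|---|---|---|
| $s<0$ small, $T\to\infty$ | none | $s^{-2}$ | $\exp\big(\frac{M}{e\lvert s\rvert}+O(\ln\frac1{\lvert s\rvert})\big)$ |
| $s=0$ | $T$ | $T^2$ (at $\rho_{\mathbf A}=1$) | $\exp\big(\sqrt{2M\Delta_+T}+O(\ln T)\big)$ |
| $s>0$ fixed | $(1+s)^T$ (unit step) | $T\rho_{\mathbf A}^T$ | $e^{s\Delta_+T}\,T^{M/s+O(1)}$ |

**The transient constant.** The proof in [7] passes through a covering estimate $\ln\mathcal N(\epsilon)\le\mathcal C^2/\epsilon^2$. Our example contains two models with outputs $\pm Z$ on the whole sample, where $Z\ge cH^{-14}e^\Lambda$. Taking $\epsilon=Z/2$ forces $\mathcal C\ge cH^{-14}e^\Lambda$.

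Now take $s=-T^{-2}$, $\eta=|s|/2$, $d=1$ and $N=O(T^{3/2})$. Every displayed factor in the capacity term of [7] is polynomial in $T$, whereas $\Lambda$ has order $\sqrt T$. The constant in that covering estimate is therefore not uniform, and it dominates near the stability boundary.

**Length independence.** The qualitative conclusion of [7] for stable models holds uniformly in the dimensions: for fixed $s<0$, Theorem 3.3 is bounded independently of $T$. Its cost is exponential in $1/|s|$. If $s=s(T)\le0$, then (2) and Proposition 4.1 show that the dimension-free sample complexity is polynomial in $T$ if and only if $|s|=\Omega(1/\ln T)$.

**Attention.** The bounds for softmax attention [4] and linear attention [7] depend only logarithmically on $d$, while the SSM bound in [7] contains $\sqrt d$. Theorem 3.2(b) shows that this factor is necessary until $d$ reaches about $e^\Lambda$. At $s=0$, it cannot be exchanged for any polynomial in $T$, $N$ and $\ln d$.

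**Unstable models.** For $s>0$, the growth rate is set by the largest step size. The smallest step size, which appears in $\rho_{\mathbf A}$, is appropriate only for decay.

## 5 Conclusion and Future Work

Under a spectral abscissa constraint and a $(2,1)$-norm budget, one explicit exponent determines both the Rademacher complexity and the dimension-free sample complexity of a selective SSM. The bounds can be improved only by polynomial factors in the effective horizon. We have not optimized those factors. It would be interesting to find the corresponding exponent for other norm budgets and for stacks of layers.

## 6 Limitations

The lower bounds use non-normal matrices whose size grows with the horizon. They do not apply to fixed $N$, or to the diagonal matrices used in Mamba and in the experiments of [7].

Theorem 3.2(b) needs large $d$ to reach its full strength. It does not contradict the final bounded-loss inequality of [7], which already contains $\sqrt{Nd}$. For $s<0$, it also uses the per-channel budget, since a global budget forces $Nd\le M/|s|$. The Rademacher bounds for all $s$, and (2) for $s\ge0$, hold under either convention.

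## A Related Work

**Generalization bounds.** The closest work is [7]. Xodarev [9] studies minimax rates for selective features under fractional Brownian inputs. Tang et al. [10] prove upper bounds for filtering with stable diagonal state matrices. Su and Liu [11] determine the VC dimension of delta linear attention in terms of its parameter count. These results concern different classes and do not give the norm-based rates considered here.

**Transient growth.** Dimension-free resolvent bounds go back to Carleman and were developed for Schatten classes by Gil' [12], Bandtlow [13] and others. Contour integration of the trace-class bounds gives $\exp(O(\sqrt{Mt}))$ at $s=0$, so this order of growth is classical as an upper bound. To our knowledge, the sharp exponent $\Lambda_s$ and its statistical consequences are new.

Triangular Toeplitz matrices are extremal for resolvent estimates on contractions [14]. At $\mu=0$, our construction is a multiple of the Blaschke-factor matrix from that theory. Li and Zhou [15] compare quadratic Lyapunov bounds with transient peaks at fixed order. Non-normal amplification is also a known mechanism for memory in recurrent networks [16].

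**Tools.** Diagonal rescaling of a Schur form is a classical device. Lemma B.1 is a Schur multiplier estimate of the kind studied by Ando and Okubo [17]. Lemma C.1 is a variant of Maurey's empirical method and is close to the entropy bounds of Ball and Pajor [19]. We include short proofs of both. The last step of Appendix E is Assouad's argument.

## B Useful Lemmas

**Lemma B.1.** *For every $\mathbf A\in\mathbb C^{n\times n}$, there are $\gamma_j\ge0$ with $\sum_j\gamma_j=\|\mathbf A\|_*$ such that*
$$|z^*(\mathbf X\circ\mathbf A)z|\le\sum_j\gamma_j|z_j|^2$$
*for all $z\in\mathbb C^n$ and all $\|\mathbf X\|_2\le1$.*

*Proof.* Take a singular value decomposition $\mathbf A=\sum_i\sigma_ia_ib_i^*$. Put $\mathbf Y=\frac12\sum_i\sigma_i(a_ia_i^*+b_ib_i^*)$ and $\gamma_j=Y_{jj}$. Then $|v^*\mathbf Av|\le v^*\mathbf Yv$ for all $v$, and $\operatorname{tr}\mathbf Y=\|\mathbf A\|_*$.

Every contraction is an average of two unitary matrices, so we may assume that $\mathbf X=\sum_i\lambda_i\phi_i\phi_i^*$, with $|\lambda_i|=1$ and $(\phi_i)$ an orthonormal basis. With $v_i=\bar\phi_i\circ z$,
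$$|z^*(\mathbf X\circ\mathbf A)z|=\Big|\sum_i\lambda_iv_i^*\mathbf Av_i\Big|\le\sum_iv_i^*\mathbf Yv_i=z^*(\mathbf I\circ\mathbf Y)z.\qquad\square$$

**Lemma B.2 (Arveson's distance formula [18]).** *Suppose the entries of a square matrix are prescribed on and below the diagonal. The matrix can be completed to a contraction if and only if, for each $j$, its block with rows $\ge j$ and columns $\le j$ is a contraction.*

**Lemma B.3.** *Fix $\mu>s$. There is $\beta\in(0,1]$ with the following property. For $\gamma>0$, put*
$$\ell=\psi_s(\mu)\gamma,\qquad r=e^{-\ell},\qquad g=\sqrt{2\beta\sinh\ell}.$$
*Then some real $\theta\le g^2$ satisfies*
$$\gamma+s(g^2-\theta)\le\mu g^2 \tag{3}$$
*and makes the following matrix a contraction:*
$$\mathbf E(\theta)=\begin{pmatrix}\beta r&\beta\sqrt{1-r^2}\\ \beta\sqrt{1-r^2}&\theta\end{pmatrix}.$$

*Proof.* If $s\le0$, take $\beta=1$ and $\theta=-r$. Then $\mathbf E(\theta)$ is orthogonal and $g^2-\theta=e^\ell$. Inequality (3) becomes $\gamma\le\Gamma_s(\mu,\ell)$, which follows from the definition of $\psi_s$.

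Suppose $s>0$, and put $x=\sqrt{s/\mu}\in(0,1)$. The supremum defining $\psi_s(\mu)$ is attained at some $\ell_*>0$. Set $\beta=(1-x)e^{\ell_*}$. The stationarity condition $\Gamma_s=\ell_*\partial_\ell\Gamma_s$ gives
$$\frac1{\psi_s(\mu)}=2\mu\beta^2,\qquad \beta^2-1+2x=2\beta^2\ell_*. \tag{4}$$
We have $\ell_*>\ln\beta+x$. If $\beta\ge1$, this implies
$$2\beta^2\ell_*>\beta^2\ln\beta^2+2x\ge\beta^2-1+2x,$$
contrary to (4). Hence $\beta<1$.

Put $P=\beta e^\ell-1$ and $Q=1-\beta e^{-\ell}>0$, so that $g^2=P+Q$. By the Schur complement, $\mathbf E(\theta)\preceq\mathbf I$ exactly when
$$\theta\le\theta_+:=1-\frac{\beta^2(1-r^2)}Q=g^2-\frac PQ.$$
The eigenvalues of $\mathbf E(-\beta r)$ are $\pm\beta$. Thus $\theta_+\ge-\beta r$, and $\mathbf E(\theta)$ is a contraction for all $\theta\in[-\beta r,\theta_+]$. Choose $\theta=\min\{g^2,\theta_+\}$.

By (4), $\gamma=2\mu\beta^2\ell$. If $P\le0$, then (3) reads $\beta\ell\le\sinh\ell$, which is true. If $P>0$, it reads $F(\ell)\ge0$, where
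$$F(\ell)=2\beta\sinh\ell-2\beta^2\ell-x^2P/Q.$$
Differentiation gives
$$F'(\ell)=(2\beta\cosh\ell-2\beta^2)(1-x^2/Q^2).$$
The first factor is positive. Also $Q$ is increasing in $\ell$ and equals $x$ at $\ell_*$. Hence $F$ is minimized at $\ell_*$, where (4) gives
$$F(\ell_*)=\beta^2-1+2x-2\beta^2\ell_*=0.\qquad\square$$

## C Covering Numbers

**Lemma C.1.** *Let $(\phi_\alpha)$ be a countable family in a real Hilbert space, with $\sum_\alpha\|\phi_\alpha\|^2\le1$. For $0<\epsilon\le1$, every subset of $\{\sum_\alpha\theta_\alpha\phi_\alpha:\|\theta\|_1\le1\}$ has an $\epsilon$-cover by its own elements of logarithmic size at most $C\epsilon^{-1}\ln(2/\epsilon)$.*

*Proof.* Discard the indices with $\|\phi_\alpha\|\le\epsilon$. This changes each sum by at most $\epsilon$ and leaves at most $\epsilon^{-2}$ indices. Round each remaining coefficient, independently and without bias, to a neighboring multiple of $\epsilon$. The rounded vector $\hat\theta$ satisfies
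$$\mathbb E\|\hat\theta\|_1\le1,\qquad\mathbb E\Big\|\sum_\alpha(\hat\theta_\alpha-\theta_\alpha)\phi_\alpha\Big\|^2\le\epsilon^2/4,$$
where the sum is over the remaining indices. By Markov's inequality, some outcome has $\|\hat\theta\|_1\le2$ and rounding error at most $\epsilon$.

There are at most $(2\epsilon^{-2}+1)^{2/\epsilon}$ such lattice vectors, and they give a $2\epsilon$-cover. Moving the centers into the subset at most doubles the radius. Replace $\epsilon$ by $\epsilon/4$. $\square$

Let $\mathcal N_2(\mathcal F_{|S},\epsilon)$ denote the covering number in the empirical $L_2$ metric. We use two standard results. If $\mathcal F$ is bounded in absolute value by $b$, Dudley's bound [2, Lemma A.5] gives
$$\operatorname{Rad}(\mathcal F,S)\le\frac{12}{\sqrt m}\int_0^b\sqrt{\ln\mathcal N_2(\mathcal F_{|S},\epsilon)}\,d\epsilon. \tag{5}$$
For a class $\mathcal L$ of $[0,1]$-valued losses, with probability at least $1-\delta$ the uniform two-sided generalization gap is at most [20, Theorem 3.3]
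$$2\operatorname{Rad}(\mathcal L,S)+3\sqrt{\ln(4/\delta)/(2m)}. \tag{6}$$

## D Proof for Proposition 3.4: Growth of the Matrix Exponential

### D.1 The upper bound

By a unitary change of basis, assume that $\mathbf A$ is lower triangular. Then $\Re A_{jj}\le s$. Take $\gamma_j$ from Lemma B.1. We may assume that all $\gamma_j>0$, by increasing them slightly and passing to the limit at the end.

Apply Lemma B.3 to each $\gamma_j$ to obtain $\ell_j,r_j,g_j,\theta_j$ and $\mathbf E_j$, with a common $\beta$. Put $\chi_j=\ell_1+\dots+\ell_{j-1}+\ell_j/2$, and prescribe
$$X_{jj}=\theta_j,\qquad X_{ik}=g_ig_ke^{-(\chi_i-\chi_k)}\quad(i>k).$$

We check the condition of Lemma B.2. Fix $j$, and define vectors $\xi,\eta$ by
$$\xi_i=\sqrt{1-r_i^2}\prod_{j<a<i}r_a\quad(i>j),\qquad \eta_k=\sqrt{1-r_k^2}\prod_{k<a<j}r_a\quad(k<j).$$
Their squared norms telescope and are at most $1$. Since $g_a\sqrt{r_a}=\sqrt{\beta(1-r_a^2)}$, we have, for $i>j>k$,
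$$X_{ik}=\beta r_j\xi_i\eta_k,\qquad X_{ij}=\beta\sqrt{1-r_j^2}\,\xi_i,\qquad X_{jk}=\beta\sqrt{1-r_j^2}\,\eta_k.$$
Up to the order of its rows, the $j$th block is therefore $\operatorname{diag}(\xi,1)\,\mathbf E_j\operatorname{diag}(\eta^\top,1)$. This is a contraction, so we can complete $\mathbf X$ to a contraction.

Let $\mathbf W=\operatorname{diag}(e^{-\chi_j})$. For $v\in\mathbb C^n$, put $z_j=v_j/g_j$. Since $\mathbf A$ vanishes above the diagonal,
$$v^*\mathbf W\mathbf A\mathbf W^{-1}v=z^*(\mathbf X\circ\mathbf A)z+\sum_j(g_j^2-\theta_j)A_{jj}|z_j|^2.$$
Lemma B.1, the inequalities $\theta_j\le g_j^2$, and (3) give
$$\Re\,v^*\mathbf W\mathbf A\mathbf W^{-1}v\le\sum_j\big(\gamma_j+s(g_j^2-\theta_j)\big)|z_j|^2\le\mu\|v\|_2^2.$$
Differentiating the squared norm along a trajectory yields $\|\mathbf We^{\tau\mathbf A}\mathbf W^{-1}\|_2\le e^{\mu\tau}$. Finally,
$$\|\mathbf W\|_2\|\mathbf W^{-1}\|_2\le e^{\sum_j\ell_j}\le e^{M\psi_s(\mu)}.$$
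This proves part (a). $\square$

### D.2 The extremal matrices

The substitution $(\mathbf A,s,t)\mapsto(\mathbf A/M,s/M,Mt)$ reduces part (b) to $M=1$. Put $s_0=L^{-3/2}$. Steps 1–4 treat $|s|\ge s_0$, and Step 5 treats the remaining values.

**Step 1: Parameters.** Write $\Gamma=\Gamma_s$. As $\ell$ increases from $0$, the function $\ell\,\partial_\ell\Gamma-\Gamma$ increases from $-|s|$ to infinity, with positive derivative. Its unique zero is the maximizer defining $\psi_s(\mu)$, and it depends smoothly on $\mu$. At this maximizer,
$$\Gamma=\ell\,\partial_\ell\Gamma,\qquad\psi_s'(\mu)=-\frac{\partial_\mu\Gamma}{\Gamma\,\partial_\ell\Gamma}.$$

Choose $\mu$ to minimize $\mu t+\psi_s(\mu)$, over $\mu\ge0$ if $s<0$ and over $\mu>s$ if $s>0$. A minimizer exists, because the objective diverges as $\mu\to\infty$ and, for $s>0$, as $\mu\downarrow s$. Let $\ell$ be the corresponding maximizer, and set
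$$n_*=1/\Gamma,\qquad\tau=-\psi_s'(\mu)=n_*\,\partial_\mu\Gamma/\partial_\ell\Gamma>0.$$
Optimality gives $\tau\le t$, with equality unless $\mu=0$. Also $\Gamma\ge|s|$. Therefore
$$\Lambda_s(t)=\mu\tau+n_*\ell,\qquad n_*\le L^{3/2}. \tag{7}$$

**Step 2: The matrix.** Put $r=e^{-\ell}$ and $\lambda=1-r^2$. Define
$$\omega(\zeta)=\frac{\lambda\zeta}{r(1-r\zeta)},\qquad f=s+a_1\omega+a_2\omega^2,$$
where
$$
(a_1,a_2)=\begin{cases}(\mu\lambda-s,\ \mu r^2),&s<0,\\ \big(2\sqrt s(\sqrt\mu-\sqrt s),\ (\sqrt\mu-\sqrt s)^2\big),&s>0.\end{cases}
$$
In both cases $a_1,a_2\ge0$. Direct substitution gives $a_1+2a_2=\lambda\,\partial_\ell\Gamma/\partial_\mu\Gamma$, and
$$s+a_1+a_2=\mu,\qquad\tau(a_1+2a_2)=\lambda n_*. \tag{8}$$

We claim that the mean of $|f|$ on the unit circle is $\Gamma$. Recall that $|1-r\zeta|^{-2}$ has mean $1/\lambda$. For $s>0$, we have $f=(\sqrt s+(\sqrt\mu-\sqrt s)\omega)^2$. The claim follows because $\omega$ has mean zero and $|\omega|^2$ has mean $e^{2\ell}-1$. For $s<0$ and $|\zeta|=1$,
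$$f(\zeta)=\frac{\zeta}{r(1-r\zeta)^2}\Big(|s|\,|1-r\zeta|^2+\mu\lambda^2\Big),$$
so $|f|$ has mean $(|s|+\mu\lambda)/r=\Gamma$.

Let $\mathbf J_n$ be the $n\times n$ lower shift and set $\mathbf A=f(\mathbf J_n)$. This matrix is lower triangular Toeplitz, with diagonal $s$ and nonnegative entries below the diagonal. With $v_\varphi=(e^{-\mathrm ij\varphi})_{j=1}^n$,
$$\mathbf A=\frac1{2\pi}\int_0^{2\pi}f(e^{\mathrm i\varphi})\,v_\varphi v_\varphi^*\,d\varphi.$$
Thus $\|\mathbf A\|_*\le n\Gamma$, which is at most $1$ if $n\le n_*$. The size $n=1$ is also admissible, since $|s|\le1$.

**Step 3: A large entry.** The function $\omega(rz)=\lambda z/(1-r^2z)$ is the generating function of a geometric variable on $\{1,2,\dots\}$ with success probability $\lambda$. Let $Y_1,Y_2$ be independent Poisson variables with means $\tau a_1,\tau a_2$. Let $X$ be a sum of $Y_1+2Y_2$ independent copies of that geometric variable. By (8), $e^{\tau f(rz)}=e^{\mu\tau}\,\mathbb Ez^X$. Consequently, for $n=k+1$,
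$$(e^{\tau\mathbf A})_{n1}=e^{\mu\tau+k\ell}\,\mathbb P(X=k). \tag{9}$$

Set $y_i=\max\{\lfloor\tau a_i\rfloor-1,0\}$ and $\nu=y_1+2y_2$. Then $\nu>\lambda n_*-6$. If $\nu=0$, take $k=0$. Otherwise $\nu\le\lambda n_*-1$, and we take
$$k=1+\lfloor(\nu-1)/\lambda\rfloor\le n_*-1.$$
In both cases $n=k+1$ is admissible, $n\le L^{3/2}$, and $k>n_*-7/\lambda$. Moreover, $k$ is a mode of the sum of $\nu$ geometric variables. Indeed, for $\nu\ge1$, the ratio of its probabilities at $j+1$ and $j$ is $j(1-\lambda)/(j-\nu+1)$.

By Markov's inequality, a nonnegative integer variable with mean at most $n_*$ has mass at least $(4n_*+2)^{-1}$ at a mode. This applies to $Y_1$, to $Y_2$, and to the sum of $\nu$ geometric variables. The probability $\mathbb P(Y_i=y_i)$ is at least half the mass at the Poisson mode $\lfloor\tau a_i\rfloor$. Hence
$$\mathbb P(X=k)\ge\tfrac14(4n_*+2)^{-3}.$$
Since $\ell/\lambda\le\ell+1/2$, equations (7) and (9) give
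$$(e^{\tau\mathbf A})_{n1}\ge\frac{e^{\Lambda_s(t)-7\ell-7/2}}{4\,(4L^{3/2}+2)^3}. \tag{10}$$

**Step 4: Bounding $\ell$.** If $s<0$, then $\partial_\ell\Gamma\ge\Gamma$, so $\ell\le1$. Suppose that $s>0$ and $\ell\ge1$. Then
$$2a_2e^{2\ell}=\partial_\ell\Gamma\le\Gamma\le s+a_2e^{2\ell}.$$
It follows that $a_2\le se^{-2\ell}$, $\Gamma\le2s\le2$ and $\sqrt\mu\le2\sqrt s$. By (8),
$$\tfrac14\le\lambda n_*=2\tau\sqrt{\mu a_2}\le4te^{-\ell}.$$
In all cases, therefore, $e^\ell\le16L$. Substituting into (10) proves part (b) for $|s|\ge s_0$.

**Step 5: Small $|s|$.** If $|s|<s_0$, we use the matrix constructed for $-s_0$. It suffices to prove
$$\Lambda_s(t)\le\sqrt{2t}+3,\qquad\Lambda_{-s_0}(t)\ge\sqrt{2t}-2.$$
For the first inequality, take $\sqrt\mu=\sqrt{s_0}+(2t)^{-1/4}$. Then $\Gamma_s(\mu,\ell)\ge2\ell/\sqrt{2t}$ for every $\ell$, so
$$\Lambda_s(t)\le\sqrt{2t}+(2t)^{3/4}\sqrt{s_0}+s_0t\le\sqrt{2t}+3.$$
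For the second, fix $\ell=L^{-1/2}$. Given $\mu>0$, put $y=\mu+s_0/(2\ell)$. Since $\sinh\ell\le\ell e^\ell$, we have $\Gamma_{-s_0}(\mu,\ell)\le2\ell ye^\ell$. Therefore
$$\mu t+\psi_{-s_0}(\mu)\ge yt+\frac{e^{-\ell}}{2y}-\frac{s_0t}{2\ell}\ge e^{-\ell/2}\sqrt{2t}-\frac12\ge\sqrt{2t}-2.\qquad\square$$

## E Proof for Theorem 3.2: Lower Bounds

In this appendix and the next, let $t=\Delta_+(T-1)$. Put $t_0=t$ if $s\ge0$, and $t_0=\min\{t,4M/s^2\}$ if $s<0$. Then $t_0\le CH$, and $\Lambda_s(t_0)=\Lambda$ by Proposition 4.1(2).

**The model.** Apply Proposition 3.4(b) at time $t_0$ to obtain $\mathbf A$, $n$ and $\tau$. Take $N=n\le CH^{3/2}$. Let $\mathbf V$ be an orthogonal matrix of right singular vectors of $\mathbf A$, and set $\mathbf A^{(1)}=\mathbf V^\top\mathbf A\mathbf V$. Its column norms are the singular values of $\mathbf A$, so $\|\mathbf A^{(1)}\|_{2,1}\le M$.

Set the other blocks equal to $\min\{s,0\}\mathbf I_n$. For $s<0$, they are admissible because $n|s|\le|\operatorname{tr}\mathbf A|\le M$.

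For $v\in\mathbb R^d$ with $\|v\|_1\le1$, let $h_v$ be the model with
$$p=p_+,\qquad q=\mathfrak B_qe_1,\qquad w=\mathfrak B_we_1,$$
$$\mathbf W_B=\frac{\mathfrak B_B}{\sqrt n}(\mathbf V^\top e_1)e_1^\top,\qquad\mathbf W_C=\frac{\mathfrak B_C}{\sqrt n}(\mathbf V^\top e_n)v^\top.$$
A unit vector in $\mathbb R^n$ has $\ell_1$-norm at most $\sqrt n$, so Assumption 3.2 holds.

For $1\le a\le d$, let $U_a$ be the input with $u[0]=\dots=u[T-1]=\mathfrak B_ue_1$ and $u[T]=\mathfrak B_ue_a$. By (1),
$$h_v(U_a)=Zv_a,\qquad Z=\frac{Z_1}{n}\sum_{k=0}^{T-1}(e^{k\Delta_+\mathbf A})_{n1},\qquad Z_1=\mathfrak B_w\mathfrak B_B\mathfrak B_C\mathfrak B_u^3\Delta_+.$$
The matrix $\mathbf A+M\mathbf I$ is entrywise nonnegative. Hence every summand is nonnegative, and $y\mapsto e^{My}(e^{y\mathbf A})_{n1}$ is nondecreasing for $y\ge0$. The summand with $k=\lceil\tau/\Delta_+\rceil\le T-1$ is therefore at least $e^{-M\Delta_+}(e^{\tau\mathbf A})_{n1}$. This gives
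$$Z\ge cH^{-14}e^\Lambda.$$
If $Z<Z_1$, we instead use $n=1$ and $\mathbf A=(\min\{s,0\})$, for which $Z\ge Z_1$. We may thus assume both lower bounds on $Z$.

**Part (a).** Let $S$ consist of $m$ copies of $U_1$. Using $v=\pm e_1$ and Khintchine's inequality,
$$\operatorname{Rad}(\mathcal F_{\rm SSM},S)\ge\frac Zm\,\mathbb E\Big|\sum_i\sigma_i\Big|\ge\frac Z{\sqrt{2m}}.$$

**Part (b).** Put
$$z_0=\min\{Z_1,\tfrac12\},\qquad D=\min\{d,\lfloor Z/z_0\rfloor\},\qquad\alpha=\tfrac14\min\{1,\sqrt{D/m}\}.$$
For $\xi\in\{\pm1\}^D$, the vector $v=(z_0/Z)\sum_{a\le D}\xi_ae_a$ is admissible and gives $h_v(U_a)=z_0\xi_a$ for all $a\le D$.

Under the distribution $\mathbb P_\xi$, the input is uniform on $U_1,\dots,U_D$. Given $U_a$, the label is $\pm z_0$ with mean $\alpha z_0\xi_a$. Clipping a prediction to $[-z_0,z_0]$ cannot increase its loss, so write the learner's prediction on $U_a$ as $z_0y_a$ with $|y_a|\le1$. Its risk is $\frac{z_0}D\sum_a(1-\alpha\xi_ay_a)$, and its excess risk is
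$$\frac{z_0\alpha}D\sum_{a=1}^D(1-\xi_ay_a).$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their $m$-sample distributions is
$$\frac{m\alpha}D\ln\frac{1+\alpha}{1-\alpha}\le\frac{3m\alpha^2}D\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Draw $\xi$ uniformly and pair the sign vectors that differ only at $a$. This gives $\mathbb E[\xi_ay_a]\le1/2$. Hence, for some $\xi$, the expected excess risk is at least $z_0\alpha/2$. Since $D\ge c\min\{d,H^{-14}e^\Lambda\}$, part (b) follows. $\square$

## F Proof for Theorem 3.3: Upper Bounds

**Step 1: Kernels.** Every admissible block satisfies
$$\|e^{\tau\mathbf A}\|_2\le e^{1+\Lambda-\tau/t_0}\qquad(0\le\tau\le t). \tag{11}$$
For $\tau\le t_0$, this follows from Proposition 3.4(a). Otherwise $s<0$ and $\tau>t_0=4M/s^2$. Apply that proposition with $\mu=s/2$. Then $\Gamma_s=|s|\cosh\ell$ and $\psi_s(\mu)\le1/|s|$, so
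$$\ln\|e^{\tau\mathbf A}\|_2\le\frac M{|s|}-\frac{|s|\tau}2\le-\frac{|s|\tau}4\le-\frac\tau{t_0}.$$

Define
$$K_{jab}(\tau)=w_j(\mathbf W_Ce_a)^\top e^{\tau\mathbf A^{(j)}}\mathbf W_Be_b,\qquad\kappa_{jab}=|w_j|\,\|\mathbf W_Ce_a\|_2\|\mathbf W_Be_b\|_2.$$
Then $\sum_{j,a,b}\kappa_{jab}\le C$, and (1) becomes
$$h(u)=\sum_{k,j,a,b}\Delta_kK_{jab}(\tau_k)\,u_{k,j}\,u_a[T]\,u_{k,b}. \tag{12}$$
Put $G_k=e^{1+\Lambda-k\Delta_-/t_0}$. On the interval $[k\Delta_-,k\Delta_+]$, which contains $\tau_k$, inequality (11) bounds $K_{jab}$ and its first two derivatives by $C\kappa_{jab}G_k$. Moreover,
$$\sum_{k<T}(1+k)^iG_k\le CH^{i+1}e^\Lambda\qquad(0\le i\le3). \tag{13}$$
In particular, $|h(u)|\le CHe^\Lambda$.

**Step 2: Covering the step sizes.** Let $g_k=p+q^\top u_k$, and give such sequences the norm $\|g\|^2=\sum_k(1+k)^{-2}g_k^2$. Change $(p,q)$ to another admissible pair, keeping the other parameters fixed. Since softplus is $1$-Lipschitz,
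$$|\Delta_k-\hat\Delta_k|\le(1+k)\|g-\hat g\|,\qquad|\tau_k-\hat\tau_k|\le(1+k)^2\|g-\hat g\|.$$
Equations (12) and (13) give
$$|h(u)-\hat h(u)|\le CH^3e^\Lambda\|g-\hat g\|. \tag{14}$$
The sequence $g$ is a linear combination of $(1)_k$ and $(u_{k,a})_k$, for $1\le a\le d$. The coefficients have $\ell_1$-norm at most $C$, and the squared norms of these sequences sum to at most $C$. The latter bound persists after averaging over the sample. After scaling, Lemma C.1 therefore covers the admissible pairs $(p,q)$ in the empirical version of this norm.

**Step 3: Covering the remaining parameters.** Fix $(p,q)$. Write
$$\tau_k=k\Delta_-+v_k\,k(\Delta_+-\Delta_-),\qquad v_k\in[0,1],$$
taking $v_k=0$ if the interval is a point. Expand $v\mapsto K_{jab}(k\Delta_-+vk(\Delta_+-\Delta_-))$ in a cosine series on $[0,1]$. Two integrations by parts show that its coefficients satisfy
$$|\hat K_{k\nu jab}|\le C\kappa_{jab}G_k(1+k)^2(1+\nu)^{-2}\qquad(\nu\ge0).$$
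The series converges uniformly. Thus $h=\sum\theta_{k\nu jab}\phi_{k\nu jab}$, where
$$
\theta_{k\nu jab}=(1+k)(1+\nu)^{3/4}\hat K_{k\nu jab},\qquad
\phi_{k\nu jab}(u)=\frac{\Delta_k\cos(\pi\nu v_k)\,u_{k,j}\,u_a[T]\,u_{k,b}}{(1+k)(1+\nu)^{3/4}}.
$$
The functions $\phi$ depend on no parameters other than $(p,q)$, and their squares sum to at most $C$ at every input. By (13), $\|\theta\|_1\le CH^4e^\Lambda$. Lemma C.1 applies again.

**Step 4: Conclusion.** Let $R=CH^4e^\Lambda$, with $C$ large enough that $R\ge1$ and $|h|\le R$. Use (14) to cover $(p,q)$ with output error $\epsilon/2$. For each center, use Step 3 to cover the remaining parameters with error $\epsilon/2$. This gives
$$\ln\mathcal N_2\big((\mathcal F_{\rm SSM})_{|S},\epsilon\big)\le C\,\frac R\epsilon\ln\frac{2R}\epsilon\qquad(0<\epsilon\le R).$$
Applying (5) with $b=R$ yields $\operatorname{Rad}(\mathcal F_{\rm SSM},S)\le CR/\sqrt m$.

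The loss class $\mathcal L$ satisfies the same covering bound and is bounded by $1$. Applying (5) with $b=1$ yields
$$\operatorname{Rad}(\mathcal L,S)\le C\sqrt{R\ln(2R)/m}.$$
Finally, $\Gamma_s(4M,\ell)\ge2M\ell$, so $\Lambda=\Lambda_s(t_0)\le4Mt_0+1/2$. Hence $\ln(2R)\le CH$, and (6) completes the proof. $\square$

## G Proof for Proposition 4.1: Values of the Exponent

**Part 1.** Since $\sup_{\ell>0}\ell/\sinh\ell=1$, we have $\psi_0(\mu)=1/(2\mu)$. Minimizing $\mu t+M/(2\mu)$ gives $\sqrt{2Mt}$.

**Part 2.** For $s<0$ and $\mu>0$,
$$\psi_s(\mu)\le\sup_{\ell>0}\frac{\ell e^{-\ell}}{|s|}=\frac1{e|s|}.$$
Letting $\mu\downarrow0$ gives $\Lambda_s(t)\le M/(e|s|)$ for every $t$. In the other direction, taking $\ell=1$ gives
$$\psi_s(\mu)\ge\frac1{e|s|+2\mu\sinh1}\ge\frac1{e|s|}-\frac\mu{s^2}.$$
Equality follows when $t\ge M/s^2$.

**Part 3.** The function $\Lambda_s(t)$ is nondecreasing in $s\le0$. Part 1 and the upper bound in part 2 therefore give the upper estimate. The lower estimate is part 2 when $|s|\ge\sqrt{M/t}$. Otherwise,
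$$\Lambda_s(t)\ge\Lambda_{-\sqrt{M/t}}(t)=\sqrt{Mt}/e.$$

**Part 4.** Fix $\delta\in(0,1)$. For the upper bound, take $\mu=s+1/t$, so that $(\sqrt\mu-\sqrt s)^2$ has order $t^{-2}$. The ratio $\ell/\Gamma_s$ is at most $(1+\delta)(\ln t)/s$ for $\ell\le(1+\delta)\ln t$, and it is uniformly $o(1)$ for larger $\ell$.

For the lower bound, it suffices to consider $(\mu-s)t\le(M/s)\ln t$. Then $(\sqrt\mu-\sqrt s)^2=O(t^{-2}\ln^2t)$. Taking $\ell=(1-\delta)\ln t$ gives $\Gamma_s=s+o(1)$, and hence
$$\mu t+M\psi_s(\mu)\ge st+(1-\delta-o(1))\frac Ms\ln t.$$
Letting $\delta\downarrow0$ completes the proof. $\square$
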